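# Structure Identification after Tensor Partition: What Region-wise Features Can and Cannot Reveal

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common approach to image regression cuts a tensor into $S$ regions, replaces each region by $R$ features, and labels its effect as zero, constant or varying. We determine when such labels can be trusted, for Gaussian tensors and an unrestricted coefficient. With two regions, suitable linear features never create a false effect. With three or more regions and almost every covariance, features with this property are either lossless or useless, however nonlinear they are. A dimension-free inequality quantifies the false signal. We then allow arbitrary corrections of the analysis. For fixed linear features and large regions, $S-1$ features per region are generically necessary, and always sufficient, to learn something about every region. For general encoders we find the minimax risk up to constants, together with an estimator that attains it. For typical covariances, compressing large regions separately multiplies this risk by a factor of order $1+S/R$.

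**Keywords:** Minimax risk, Region of interest, Spectral gap, Tensor partition, Varying-coefficient model

**Mathematics Subject Classification (2020):** 62H25, 62H20, 62G08, 62C20

## 1 Introduction

Medical images are naturally stored as tensors, and a regression on such data is expected to say where in the image an effect lies. Since the entries far outnumber the subjects, some reduction is needed. One may restrict the coefficient tensor to have low rank (Zhou et al., 2013). Alternatively, one may compress the covariate region by region, using cluster averages (Bühlmann et al., 2013) or local CP decompositions (Miranda et al., 2018).

The paper *Varying Coefficient Tensor Regression* (hereafter VCTR) follows the second route and leaves the coefficient unrestricted. It feeds the CP scores of each region into a varying coefficient model and classifies the coefficients as zero, constant or varying, in the manner of Cheng et al. (2014). Its consistency theory treats the reduced model as exact. The scientific conclusions, however, concern the regions of the original image. This raises two questions. Can the features be chosen so that the reduced model creates no false regional effects? If not, what does a correct analysis cost?

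It is known that a given reduction can distort conditional associations (Han et al., 2014). Positive results rest on additional structure, such as partial separability of the covariance (Zapata et al., 2022), or short-range correlation with spatially homogeneous weights (Chevalier et al., 2022). Separate compression of correlated blocks has also been studied for reconstruction (Gastpar et al., 2006) and for estimating a correlation between two parties (Hadar et al., 2019). To our knowledge, neither question above has been answered over all choices of features.

We answer both for Gaussian tensors.

- **The usual analysis cannot be rescued by better features.** The false signal is bounded below in terms of a spectral gap of the covariance (Theorem 1). The gap is positive for almost every covariance once $S\ge3$, whereas two regions can always be compressed safely (Theorem 2).
- **A corrected analysis has a sharp price.** For fixed linear features the threshold is $R=S-1$ (Theorem 3). For general encoders, which may use the whole stacked sub-tensor, a sum of nuclear norms determines the minimax risk (Theorem 4). Typically the risk is inflated by a factor of order $1+S/R$ (Theorem 5).

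Several ingredients are borrowed. The contrast between two and three subspaces is classical (Hotelling, 1936; Davis, 1955). Our gap is an analogue of quantum expansion, and its reduction to Cheeger's inequality follows Hastings (2007). Our dimension counts resemble those of Bresler et al. (2014) and Reineke (2024). The estimator combines debiasing scores (Zhang and Zhang, 2014) with sampling of singular directions (Wang et al., 2018). The use of strong data processing follows Braverman et al. (2016) and Hadar et al. (2019).

Section 2 describes the model and the estimator. Section 3 formalizes structure identification, and Section 4 states the theorems. Section 5 returns to the fundus study of VCTR. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean, operator or $L^2$ norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Singular values are denoted by $\sigma_i(\cdot)$, and mutual information in nats by $\mathsf I$.

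An order-$D$ tensor $\mathcal X$ is cut into $S^{(d)}$ equal segments along mode $d$. This gives $S=\prod_dS^{(d)}\ge2$ regions $\mathcal X^{(s)}$ with $p$ entries each. Put $N=Sp$. Vectors and matrices are divided into blocks accordingly, and $\iota_s:\mathbb R^p\to\mathbb R^N$ is the inclusion of block $s$. A *block projector* is a block diagonal orthogonal projector.

### 2.2 Tensor partition model with general features

We observe $n$ independent copies of $(y,\mathcal X,t)$, where $y=\langle\mathcal X,\mathcal A(t)\rangle+\epsilon$. One-way covariates are omitted. Let $\Sigma$ be the covariance of $\mathrm{vec}\,\mathcal X$, and standardize each region:
$$x_s=\Sigma_{ss}^{-1/2}\mathrm{vec}\,\mathcal X^{(s)},\qquad a_s(t)=\Sigma_{ss}^{1/2}\mathrm{vec}\,\mathcal A^{(s)}(t).$$
This changes no label, and the model becomes
$$y=\sum_{s=1}^Sx_s^\top a_s(t)+\epsilon,\qquad C=\mathrm{Cov}(x),\quad C_{ss}=I.\tag{1}$$
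If every region has exactly low rank, $p$ may be read as that rank and $x_s$ as the standardized latent scores.

The features of region $s$ are measurable functions of $(x_s,\omega_s)$. The seeds $\omega_s$ allow randomization, and are independent of each other and of the data. A *feature system* consists of closed linear spaces $\mathcal F_s$ of centered square-integrable functions of $(x_s,\omega_s)$, and a closed linear space $\mathcal F\supseteq\mathcal F_1+\dots+\mathcal F_S$ on which $y$ is regressed. Let $\Pi_s$ and $\Pi$ be the corresponding $L^2$ projections. The population fit at $t$ is $\Pi\{x^\top a(t)\}$.

In VCTR, $\mathcal F_s$ is spanned by $R$ CP scores, which are linear in $x_s$ once the loadings are fixed, and $\mathcal F=\sum_s\mathcal F_s$. The definition also covers neural network features, quantizers, and fully nonparametric regression on the features.

### 2.3 Estimating regional effects with corrected features

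Fix $U=(u_1,\dots,u_J)\in\mathbb R^{N\times J}$ and a function $b$. Our targets are
$$\theta_j=\mathrm E\{b(t)\,u_j^\top a(t)\},\qquad j=1,\dots,J.$$
Suppose $u_j$ is supported on region $s$. With $b=1$, a nonzero $\theta_j$ shows that the region has an effect. With $\mathrm Eb(t)=0$, it shows that the effect varies.

Let $W=C^{-1}U$, and let $W_r\in\mathbb R^{p\times J}$ consist of the rows of region $r$.

**Algorithm 1** Regional effects from $R$ features per region

1. Compute the singular value decompositions $W_r=\sum_ld_{rl}e_{rl}f_{rl}^\top$ with $d_{rl}>0$. Set $q_{rl}=\min\{1,Rd_{rl}/\|W_r\|_*\}$.
2. For each subject $i$ and region $r$, place intervals of lengths $q_{rl}$ end to end. Let $I_{ir}$ index those that meet an independent uniform shift of $\mathbb Z$. Then $|I_{ir}|\le R$ and $\mathrm P(l\in I_{ir})=q_{rl}$.
3. For $l\in I_{ir}$, record $\xi_{irl}=e_{rl}^\top x_{ir}$. In the one-bit version, record $\xi_{irl}=\sqrt{\pi/2}\,\mathrm{sign}(e_{rl}^\top x_{ir})$.
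4. Return $\hat\theta=n^{-1}\sum_ib(t_i)y_i\psi_i$, where $\psi_i=\sum_r\sum_{l\in I_{ir}}q_{rl}^{-1}d_{rl}\xi_{irl}f_{rl}$.

We show below that $\mathrm E(y\psi\mid t)=U^\top a(t)$ for every $a$. Smoothing $y_i\psi_i$ against $t_i$ therefore estimates the true regional curves.

## 3 Variable selection and structure identification

### 3.1 Leakage

Let $m_s=\Pi_sx_s$, taken coordinatewise, and define
$$\mu=\frac1N\sum_s\mathrm E\|m_s\|^2,\qquad \ell=\frac1N\sum_s\mathrm E\|\Pi x_s-m_s\|^2 .$$
To interpret these, place a signal of unit variance in a uniformly chosen region and direction. Then $\mu$ is the average variance explained by that region's features. The *leakage* $\ell$ is the additional variance explained once the other regions, all of which are null, enter the model.

A system is *leak-free* if $\ell=0$. Its fit is then $\sum_sm_s^\top a_s(t)$, so null regions stay null and constant regions stay constant. If $\ell>0$, then $\Pi(u^\top x_r)\notin\mathcal F_r$ for some $r$ and $u$. A varying effect $a_r(t)=b(t)u$ in that region alone then produces a varying effect elsewhere. Any procedure consistent for the labels of the reduced model will report it.

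There are two trivial ways to be leak-free. If $\mu=1$, the features reproduce the image. If $\mu=\ell=0$, every fit is zero.

Two functions of the covariance will control leakage:
$$\lambda=\min_B\frac{\|CB-BC\|_F^2}{\|B\|_F^2},\qquad \zeta=\frac1N\sum_{r\ne s}\sum_{i=1}^p\big(\sigma_i(C_{rs})-\|C_{rs}\|^2\big)_+^2 .$$
The minimum is over nonzero symmetric block diagonal $B$ of trace zero, so computing $\lambda$ is an eigenvalue problem.

### 3.2 Blind regions and minimax risk

An analyst might discard the naive labels and correct for leakage. Two notions describe what remains possible.

First consider fixed linear features $\{w^\top x:w\in E\}$, where $E=\bigoplus_sE_s$ and $\dim E_s=R$. Adding an element of $\mathcal N=(CE)^\perp$ to $a(t)$ does not change the regression on the features. Region $s$ is *blind* if $\{a_s:a\in\mathcal N\}=\mathbb R^p$, and *visible* otherwise. Thus
$$s\text{ is visible}\iff C^{-1}\iota_su\in E\ \text{ for some }u\neq0.\tag{2}$$
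In that case $u^\top a_s(t)=\mathrm E(y\,x^\top C^{-1}\iota_su\mid t)$ is identified.

Next consider general encoders. Region $r$ produces a message $V_r$ from its entire stacked sub-tensor $(x_{ir})_{i\le n}$, the indices $t_1,\dots,t_n$ and a public independent seed $\omega$. It has *budget* $R$ if, given the indices and the seed, $V_r$ either takes at most $2^{nR}$ values or consists of $nR$ linear functionals. This includes in-sample CP scores stored in $R$ bits per subject. The analyst knows $\Sigma$ and sees the messages, $\omega$, and all $(y_i,t_i)$. Define
$$\mathcal R_n=\inf_{\text{encoders},\,\hat\theta}\ \sum_{j=1}^J\ \sup_a\ \mathrm E_a(\hat\theta_j-\theta_j)^2,$$
where the supremum is over curves with $a(t)^\top Ca(t)\le\sigma^2=\mathrm{Var}(\epsilon)$ for all $t$.

## 4 Theory

We use the following conditions.

(C1) $\mathrm{vec}\,\mathcal X\sim N(0,\Sigma)$ with $\Sigma$ positive definite, $\epsilon\sim N(0,\sigma^2)$, and $\mathcal X,t,\epsilon$ are independent.

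(C2) The eigenvalues of $C$ lie in $[1/\kappa,\kappa]$.

(C3) $\mathrm Eb(t)^2=1$ and $|b|\le\bar b$.

Condition (C2) does not restrict the covariance within a region, which may be arbitrarily close to having low rank. "Almost every" refers to Lebesgue measure.

### 4.1 Properties of the regression on features

**Theorem 1** *Suppose that (C1) holds.*

*(i) Every feature system with $\dim\mathcal F_s\le R$ for all $s$ satisfies*
$$\ell\ge\frac{\lambda}{2\|C\|}\Big(1-\frac Rp\Big)\mu .$$

*(ii) Every feature system satisfies*
$$\ell\ge\frac{\lambda\zeta}{200\|C\|^3}\,\mu(1-\mu)^2 .$$

*(iii) Suppose also (C2). Regression on any $R$ linearly independent linear features per region has $\mu=R/p$ and $\ell\le2\kappa^3\mu(1-\mu)$. For any $\mu\in[0,1]$, regression on $\sqrt\mu\,x_s+\sqrt{1-\mu}\,\omega_s$, with standard normal $\omega_s$, retains $\mu$ and has $\ell\le\kappa^2\mu(1-\mu)^2$.*

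When $\lambda$ and $\kappa$ are of constant order and $R\le p/2$, the false signal is a constant fraction of the true signal retained. When $\zeta$ is also of constant order, no encoder improves on adding white noise by more than a constant factor.

**Theorem 2** *Suppose that (C1) holds.*

*(i) A leak-free system with $0<\mu<1$ exists if and only if $\lambda=0$. In that case a linear one exists.*

*(ii) If $S=2$, then for every $R\le p$ there is a leak-free system with $R$ linear features per region.*

*(iii) If $S\ge3$, then for almost every $\Sigma$, every leak-free system has $\mu\in\{0,1\}$.*

*(iv) Let $\Sigma=\Sigma_1\otimes\dots\otimes\Sigma_D$ be separable across modes. If all $S^{(d)}\le2$, the conclusion of (ii) holds with rank-one weight tensors. If all $S^{(d)}\ge3$, the conclusion of (iii) holds for almost every $(\Sigma_1,\dots,\Sigma_D)$.*

### 4.2 Properties of arbitrary procedures

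**Theorem 3** *Suppose that (C1) holds, $S\ge3$ and $p\ge SR$. Consider $R$ fixed linear features per region.*

*(i) Suppose region $s$ is blind. Any two bounded curves for $a_s$ can be completed to coefficients under which the features, $y$ and $t$ have the same joint law.*

*(ii) If each $E_s$ is determined by $\Sigma_{ss}$ alone, then all regions are blind for almost every choice of the off-diagonal blocks of $\Sigma$.*

*(iii) If $R\le S-2$, then for almost every $\Sigma$, the largest number of visible regions over all choices of $E$ is exactly $R$.*

*(iv) If $R=S-1$, then for every $\Sigma$ some choice of $E$ makes all regions visible.*

Part (ii) applies to population CP and principal component scores. By (i), no test can distinguish zero, constant and varying effects in a blind region, at any sample size.

**Theorem 4** *Suppose that (C1)–(C3) hold and $n\ge(J/R)^2$. Then*
$$\mathcal R_n\asymp\frac{\sigma^2}{n}\sum_{r=1}^S\Big(\|W_r\|_F^2+\frac{\|W_r\|_*^2}{R}\Big),$$
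*with constants depending only on $\kappa$ and $\bar b$. Both versions of Algorithm 1 are unbiased and attain the upper bound for every $n$.*

The first term is the order of the risk with uncompressed images. The second is the price of compressing regions separately. The constants and the sample size requirement do not involve $p$.

### 4.3 Typical covariances

Let $Z$ be symmetric, with zero diagonal blocks and independent standard normal entries above them. We perturb an arbitrary matrix $C^0$ with identity diagonal blocks:
$$C=C^0+\tau N^{-1/2}Z.\tag{3}$$

**Theorem 5** *Let $S\ge3$, let $C^0$ be symmetric with eigenvalues in $[2/\kappa,\kappa/2]$, and let $0<\tau\le1/(4\kappa)$. There is $c>0$, depending only on $\kappa$ and $\tau$, such that with probability at least $1-7e^{-cN}$ condition (C2) holds and:*

*(i) $\lambda\ge c$;*

*(ii) $\zeta\ge\tau^2/24$, provided $C^0=I$ and $\tau\le1/80$;*

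*(iii) $\sum_r\|W_r\|_*^2\ge cS\min(S,p)$, simultaneously for all $U$ consisting of one unit vector supported on each region.*

For such $U$ we also have $\|W_r\|_*^2\le\min(S,p)\|W_r\|_F^2$ and $\|W\|_F^2\asymp S$. Theorem 4 therefore gives, for $n\ge(S/R)^2$,
$$\mathcal R_n\asymp\frac{\sigma^2S}{n}\Big(1+\frac{\min(S,p)}R\Big).\tag{4}$$
This holds even when the analyst picks the most convenient direction in each region. The $S$ global features $W^\top x$ achieve risk of order $\sigma^2S/n$. When $p\ge S$, region-wise compression needs order $S^2$ features in total to match them.

**Remark 1** Exact structure can lower the price. If each block row of $C^{-1}$ has at most $k$ nonzero blocks, as in a Markov field, then $\mathrm{rank}\,W_r\le k$ for these $U$. In that case $R=k$ suffices.

## 5 Implications for the fundus image study

VCTR divides $192\times192\times3$ fundus images into $S=9$ regions and selects $R=2$ by cross validation. Under (C1) and a generic covariance, Theorem 3 says that population CP scores leave all nine regions blind. No choice of two linear features per region makes more than two regions visible. Eight suitably chosen features make all nine visible.

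These conclusions do not affect the reported prediction errors. They concern the reading of the fitted curves as regional age effects, which requires the coefficient to contribute little along the discarded directions. The simulations in VCTR use regions of rank exactly $R$, which is the lossless case.

We have not reanalyzed the data. Our theorems assume Gaussian tensors, their constants are not optimized, and Algorithm 1 requires the image covariance to be known.

## 6 Appendix: Proofs

We use the following standard facts.

(F1) If $g$ is standard normal in $\mathbb R^q$ and $v$ is fixed, then $\mathrm P(\|g+v\|^2\le\eta^2q)\le(e\eta^2)^{q/2}$. This follows by multiplying the maximal density by the volume of the ball.

(F2) For $0<\eta\le1$, the rank-$k$ projectors on $\mathbb R^p$ have an $\eta$-net in operator norm of size at most $(K_0/\eta)^{k(p-k)}$. Here $K_0\ge3$ is absolute (Szarek, 1998).

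(F3) Suppose a graph on $N$ vertices has weights $w_{ij}$ and weighted degrees at most $\Delta$, and every set of $k\le N/2$ vertices has cut weight at least $hk$. Then $\sum_{i,j}w_{ij}(v_i-v_j)^2\ge(h^2/\Delta)\|v\|^2$ whenever $\sum_iv_i=0$ (Sinclair and Jerrum, 1989).

(F4) Let $g,g'$ be standard normal vectors, with $g'$ independent of $(V,g)$. Then $\mathsf I(V;\rho g+\sqrt{1-\rho^2}g')\le\rho^2\,\mathsf I(V;g)$. This is entropy decay along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014), applied to the law of $g$ given $V$.

(F5) If $g$ is standard normal, and orthogonal projectors $P_j$ and weights $c_j\ge0$ satisfy $\sum_jc_jP_j\preceq I$, then $\sum_jc_j\mathsf I(V;P_jg)\le\mathsf I(V;g)$. This is the entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009; Barthe et al., 2011), applied in the same way.

### 6.1 The regression on features

The first lemma collects known Gaussian facts; compare Lancaster (1957) and Guo and Zhang (2022).

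**Lemma 1** *Let $f_s$ be centered square-integrable functions of $(x_s,\omega_s)$.*

*(a) $\mathrm E(x_rf_s)=C_{rs}\mathrm E(x_sf_s)$.*

*(b) $\|\sum_sf_s\|^2\le\|C\|\sum_s\|f_s\|^2$. Consequently $\sum_s\|\Pi_sf\|^2\le\|C\|\|f\|^2$ for every $f\in L^2$.*

*(c) If $r\ne s$ and $\mathrm E(x_rf_r)=\mathrm E(x_sf_s)=0$, then $|\mathrm Ef_rf_s|\le\|C_{rs}\|^2\|f_r\|\|f_s\|$.*

**Proof of Lemma 1:** Part (a) follows from $\mathrm E(x_r\mid x_s,\omega_s)=C_{rs}x_s$.

The remainders $f_s-\mathrm E(f_s\mid x_s)$ are orthogonal to each other and to all functions of $x$. Since $\|C\|\ge1$, we may ignore the seeds in (b) and (c).

Write $x=C^{1/2}g$ with $g$ standard normal, and put $P_s=C^{1/2}\iota_s\iota_s^\top C^{1/2}$. These are orthogonal projectors, with $\sum_sP_s=C$ and $\|P_rP_s\|=\|C_{rs}\|$. On the $k$-th Wiener chaos of $g$, conditioning on $x_s$ acts as $P_s^{\otimes k}$. Part (b) follows by duality from $\sum_sP_s^{\otimes k}\preceq C\otimes I$ for $k\ge1$. In (c) only orders $k\ge2$ occur, and $\|(P_rP_s)^{\otimes k}\|\le\|C_{rs}\|^2$. ∎

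**Proof of Theorem 1:** Let $M_s=\mathrm Em_sm_s^\top=\mathrm Ex_sm_s^\top$, so that $0\preceq M_s\preceq I$. Put $B=\mathrm{diag}(M_s^{1/2})$ and $\bar m=B^+m$, where $B^+$ is the pseudoinverse. Let $H=\mathrm E\bar m\bar m^\top$. Then $m=B\bar m$, each $H_{ss}$ is a projector, and $\mathrm Ex_s\bar m_s^\top=B_s$. By Lemma 1(a),
$$G:=\mathrm E(x-m)\bar m^\top=CB-BH.\tag{5}$$
The entries of $\bar m_s$ lie in $\mathcal F_s\subseteq\mathcal F$, so $x$ may be replaced by $\Pi x$ in the definition of $G$. Bessel's inequality and Lemma 1(b), applied to each coordinate of $\Pi x-m$, give
$$\|G\|_F^2\le\|C\|N\ell.\tag{6}$$

*Step 1: small leakage forces $B$ to nearly commute with $C$.* As $H$ is symmetric, (5) yields $GB-BG^\top=CB^2-B^2C$. In an eigenbasis of $B$, with eigenvalues $\beta_i$, this reads
$$C_{ij}(\beta_j^2-\beta_i^2)=\beta_jG_{ij}-\beta_iG_{ji}.$$
Dividing by $\beta_i+\beta_j$ gives $C_{ij}^2(\beta_j-\beta_i)^2\le G_{ij}^2+G_{ji}^2$, which is trivial when $\beta_i=\beta_j=0$. Hence $\|CB-BC\|_F^2\le2\|G\|_F^2$.

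Let $\nu=\mathrm{tr}B/N$. By (6) and the definition of $\lambda$,
$$\delta^2:=\|B-\nu I\|_F^2/N=\mu-\nu^2\quad\text{satisfies}\quad\lambda\delta^2\le2\|C\|\ell.\tag{7}$$
If $\dim\mathcal F_s\le R$, then $\mathrm{rank}B\le SR$. The Cauchy–Schwarz inequality gives $\nu^2\le\mu R/p$, which proves (i).

*Step 2: nonlinear terms cannot cancel the leakage when $B$ is nearly scalar.* Put $T=(I-B^2)^{1/2}$ and $h=\bar m-Bx$. Then $\mathrm Ex_sh_s^\top=0$, so $\mathrm Exh^\top=0$ by Lemma 1(a). Also $\mathrm Eh_sh_s^\top=H_{ss}-M_s\preceq T_s^2$.

Let $Q$ be the covariance of $T^+h$. Lemma 1(b) and (c) give $\|Q\|\le\|C\|$ and $\|Q_{rs}\|\le\|C_{rs}\|^2$ for $r\ne s$. Looking at diagonal entries in the singular bases of each $C_{rs}$, we obtain
$$\|C-Q\|_F^2\ge N\zeta.\tag{8}$$

Since $H=BCB+TQT$, (5) becomes $G=T^2CB-BTQT$. With $\gamma=1-\nu^2$,
$$G-\nu\gamma(C-Q)=(T^2-\gamma I)CB+\gamma C(B-\nu I)-(B-\nu I)TQT-\nu(TQT-\gamma Q).$$
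We have $\|T^2-\gamma I\|_F\le2\sqrt N\delta$. If $\vartheta_i$ are the eigenvalues of $T$, then $\vartheta_i\vartheta_j$ lies between $\vartheta_i^2$ and $\vartheta_j^2$. Therefore
$$\|TQT-\gamma Q\|_F^2\le\sum_{i,j}Q_{ij}^2\{(\vartheta_i^2-\gamma)^2+(\vartheta_j^2-\gamma)^2\}\le8\|C\|^2N\delta^2.$$
The four terms thus have total Frobenius norm at most $7\|C\|\sqrt N\delta$. By (6) and (8),
$$\sqrt\zeta\,\nu(1-\nu^2)\le\sqrt{\|C\|\ell}+7\|C\|\delta .$$

The function $v(1-v^2)$ is 2-Lipschitz on $[0,1]$, and $0\le\sqrt\mu-\nu\le\delta$. Moreover $\zeta\le\|C\|_F^2/N\le\|C\|$, and $\lambda\le\|C\|^2$ because $C\succeq0$. For $\lambda>0$, (7) now gives
$$\sqrt{\zeta\mu}\,(1-\mu)\le\sqrt{\|C\|\ell}+9\|C\|\delta\le14\|C\|^{3/2}\sqrt{\ell/\lambda}.$$
This proves (ii).

*Step 3: the examples.* Linear features are equivalent to $Px$ for a block projector $P$. Then $m=Px$, and
$$N\ell\le\kappa\|(I-P)CP\|_F^2\le\kappa^3N\min(\mu,1-\mu).$$
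For $v=\sqrt\mu\,x+\sqrt{1-\mu}\,\omega$, we have $m=\sqrt\mu\,v$ and $\mathrm{Cov}(v)\succeq I/\kappa$. Also $\mathrm{Cov}(x-m,v)=\sqrt\mu(1-\mu)(C-I)$ and $\|C-I\|_F^2\le\kappa N$. This proves (iii). ∎

**Lemma 2** *Let $S\ge3$, and let $C$ be given by (3) with any symmetric $C^0$ and any $\tau>0$. For $\kappa\ge1$ and $0<\beta\le e^{-12}$, there is $c=c(\kappa,\tau,\beta)>0$ such that*
$$\mathrm P(\|C\|\le\kappa,\ \lambda<c)\le2(e\beta^{1/6})^N.$$

**Proof of Lemma 2:** Fix a block projector $P$ with block ranks $k_s$, where $1\le k=\sum_sk_s\le N/2$. Set
$$d=\sum_sk_s(p-k_s),\qquad q=\sum_{r\ne s}k_s(p-k_r).$$
Here $d$ counts the parameters of $P$, and $q$ counts the equations in $(I-P)CP=0$. Direct calculation gives
$$q+d=k(N-k),\qquad q-(S-1)d=\sum_{r<s}(k_r-k_s)^2 .$$
Since $S\ge3$, we get $d\le q/2$ and $q\ge kN/3$. This is the step that fails for two regions.

For $r<s$, the matrices $(I-P_r)Z_{rs}P_s$ and $P_rZ_{rs}(I-P_s)$ are independent. Hence $\|(I-P)CP\|_F^2$ has the law of $\tau^2\|g+v\|^2/N$, with $g$ standard normal in $\mathbb R^q$. By (F1),
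$$\mathrm P\{\|(I-P)CP\|_F\le4\kappa\eta\sqrt k\}\le(131\kappa^2\eta^2/\tau^2)^{q/2}.$$

Take $\eta=\min\{1,\beta\tau^2/(131K_0\kappa^2)\}$. By (F2), the block projectors with these ranks have an $\eta$-net of size at most $(K_0/\eta)^{q/2}$. The displayed event occurs somewhere on the net with probability at most $\beta^{q/2}\le\beta^{kN/6}$. At most $S^k\le e^{kN}$ rank vectors have sum $k$. Summing over $k$ bounds the total probability by $2(e\beta^{1/6})^N$.

Now suppose that none of these events occurs and $\|C\|\le\kappa$. Moving $P$ to its net point changes $\|(I-P)CP\|_F$ by at most $2\kappa\eta\sqrt{2k}\le3\kappa\eta\sqrt k$. So every block projector of rank $k\le N/2$ satisfies $\|(I-P)CP\|_F^2\ge\kappa^2\eta^2k$.

Given a traceless symmetric block diagonal $B$, choose an eigenbasis block by block and put $w_{ij}=C_{ij}^2$ in that basis. The degrees are at most $\kappa^2$, and the cut condition holds with $h=\kappa^2\eta^2$. Applying (F3) to the eigenvalues of $B$ gives $\lambda\ge\kappa^2\eta^4$. ∎

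**Proof of Theorem 2:** If a block projector $P$ commutes with $C$, then $Px$ and $(I-P)x$ are independent. The features $P_sx_s$ are then leak-free, with $\mu=\mathrm{tr}P/N$.

(i) If $\lambda=0$, a spectral projector of a minimizing $B$ is such a $P$, with $0<\mu<1$. If $\lambda>0$, then $C\ne I$. Positive definiteness gives $0<\|C_{rs}\|<1$ for some $r\ne s$, so $\zeta>0$. By Theorem 1(ii), $\ell=0$ forces $\mu\in\{0,1\}$.

(ii) Let $P_1$ and $P_2$ project onto $R$ matching left and right singular vectors of $C_{12}$. Then $P$ commutes with $C$.

(iii) In Lemma 2, let $\beta\to0$ and then $\kappa\to\infty$. This shows that $\lambda>0$ for almost every choice of the off-diagonal blocks of $C$. For fixed diagonal blocks of $\Sigma$, these are invertible linear images of the off-diagonal blocks of $\Sigma$. Fubini's theorem and (i) finish the proof.

(iv) Here $C=C^{(1)}\otimes\dots\otimes C^{(D)}$, where $C^{(d)}$ is $\Sigma_d$ standardized on its segments.

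Suppose all $S^{(d)}\le2$. As in (ii), each mode has a complete orthogonal family of block projectors that commute with $C^{(d)}$ and have rank one on every segment. Sum $R$ of their tensor products. Undoing the standardization preserves rank one.

Suppose all $S^{(d)}\ge3$. A block diagonal matrix $Y$ commuting with $C^{(1)}$ has each block $Y_r$ commuting with $C^{(1)}_{rs}C^{(1)}_{sr}$. For $s\ne r$ the latter has simple spectrum almost everywhere, so $Y$ is symmetric. By the proof of (iii), $Y$ is scalar.

Now let $B$ be block diagonal and commute with $C$. Then it commutes with the segment projectors of every mode. It therefore commutes with $C^{(1)}\otimes I$, which is the block diagonal part of $C$ with respect to modes $2,\dots,D$. The previous paragraph shows that $B$ acts as the identity on mode 1. The same holds for every mode, so $B$ is scalar and $\lambda>0$. ∎

### 6.2 Arbitrary procedures

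**Proof of Theorem 3:** (i) Blindness gives a linear map $\Xi:\mathbb R^p\to\mathcal N$ with $(\Xi v)_s=v$. Apply it to the two curves. Under either resulting coefficient, $y$ is independent of the features given $t$. It remains to match the conditional variances of $y$.

The space $\{a\in\mathcal N:a_s=0\}$ has dimension $N-SR-p>0$. Add a $t$-dependent multiple of one of its nonzero elements to each coefficient, so that $a(t)^\top Ca(t)$ equals the same large constant. The two laws then coincide.

(ii) By (2), region $s$ is blind exactly when $w\mapsto((Cw)_r)_{r\ne s}$ is injective on $E$. For fixed $E$, injectivity fails on an algebraic set of off-diagonal blocks, so one example suffices. Choose $r\ne s$, let $C_{rs}$ map $E_s$ injectively into $E_r^\perp$, and set the blocks for all other pairs of regions to zero.

(iii) Any $R$ regions can be made visible by putting the blocks of the $R$ vectors $C^{-1}\iota_su_s$ into $E$.

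For the converse, work in the unstandardized coordinates with $\Omega=\Sigma^{-1}$. Inversion preserves null sets. Suppose a given set of $R+1$ regions is visible. Then $\Omega L\subseteq E$, where $L$ is spanned by one nonzero vector from each of these regions. Positive definiteness forces $L\cap E^\perp=\{0\}$.

The pairs $(L,E)$ with $L\cap E^\perp=\{0\}$ form a manifold of dimension $(R+1)(p-1)+SR(p-R)$. For each pair, a symmetric bilinear form can be prescribed freely on $E^\perp\times L$. Hence $\Omega L\subseteq E$ imposes $S(p-R)(R+1)$ independent linear conditions on $\Omega$.

The admissible triples $(L,E,\Omega)$ therefore form a manifold whose dimension falls short of $N(N+1)/2$ by
$$S(p-R)-(R+1)(p-1)\ge(S-1)p-(S-1)(p-1)>0.$$
Its projection to the space of symmetric matrices is a null set. There are finitely many choices of the $R+1$ regions.

(iv) As in multiset canonical analysis (Kettenring, 1971), maximize $\sum_{r\ne s}u_r^\top\Omega_{rs}u_s$ subject to $u_s^\top\Omega_{ss}u_s=1$ for all $s$. At a maximizer there are multipliers $\alpha_r$ with
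$$\sum_{s\ne r}\Omega_{rs}u_s=\alpha_r\Omega_{rr}u_r .$$
For each $r$, the $S$ vectors $\Omega_{rs}u_s$ thus span at most $S-1$ dimensions. Choose $E_r$ to contain them, and apply (2). ∎

**Proof of Theorem 4:** *Upper bound.* In both versions of Algorithm 1, $\mathrm E(x\xi_{rl})=C\iota_re_{rl}$. Hence $\mathrm E(x\psi^\top)=CW=U$. It follows that $\mathrm E(y\psi\mid t)=U^\top a(t)$ and that $\hat\theta$ is unbiased.

We claim that $\{\mathrm E(\sum_{r,l}c_{rl}\xi_{rl})^4\}^{1/4}\le K\kappa\|c\|$ for fixed $c$, with $K$ absolute. This is immediate for linear features.

For signs, the vector $(e_{rl}^\top x_r)$ has covariance between $I/\kappa$ and $\kappa I$. Write it as $z+\kappa^{-1/2}g$, with $g$ standard normal and independent of the Gaussian vector $z$. Given $z$, the signs are independent, and Hoeffding's inequality controls the sum around its conditional mean. That mean is a centered $\sqrt\kappa\|c\|$-Lipschitz function of $z$, so Gaussian concentration proves the claim.

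Apply the claim and the Cauchy–Schwarz inequality conditionally on $t$ and the sampled sets. Uniformly over the allowed $a$,
$$\mathrm E(b^2y^2\psi_j^2)\le K'\kappa^2\sigma^2\sum_{r,l}d_{rl}^2f_{rl,j}^2/q_{rl}.$$
Sum over $j$, and use $\sum_ld_{rl}^2/q_{rl}\le\|W_r\|_F^2+\|W_r\|_*^2/R$.

*Lower bound.* Fix the encoders, and let $w_j$ be the $j$-th column of $W$. We compare $a=0$ with
$$a(t)=\delta\,b(t)\,C^{-1}\eta,\qquad\|\eta\|\le1,\qquad\text{for which }\theta_j=\delta\,w_j^\top\eta.\tag{9}$$
If the two laws have Kullback–Leibler divergence at most $1/2$, then Pinsker's inequality and Le Cam's two-point bound show that the $j$-th worst-case risk is at least $\theta_j^2/16$.

First take $\eta=w_j/\|w_j\|$ and $\delta^2=\sigma^2/(\kappa\bar b^2n)$. This coefficient is allowed, and the divergence is at most $1/2$ even for uncompressed data. Thus
$$\mathcal R_n\ge\frac{\sigma^2\|W\|_F^2}{16\kappa\bar b^2n}.$$
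The nuclear norm term takes three steps.

*Step 1: decoupling the regions.* Write
$$x_i=z_i+(2\kappa)^{-1/2}(g_i+g_i'),$$
where $z_i\sim N(0,C-I/\kappa)$, the vectors $g_i,g_i'$ are standard normal, and all are independent. Let $G_r\in\mathbb R^{n\times p}$ have rows $g_{ir}^\top$.

All mutual informations below are conditional on $\omega$ and all $(t_i,z_i)$. Under this conditioning, the pairs $(G_r,V_r)$ are independent across regions. Moreover,
$$\mathsf I(V_r;G_r)\le nR.\tag{10}$$
Indeed, a finite message has entropy at most $nR\log2$. A linear message observes at most $nR$ directions of $G_r$ through independent noise of unit variance, and so carries at most $(nR/2)\log2$.

*Step 2: bounding the divergence.* Define
$$\mathcal I(\eta)=\sum_r\|\eta_r\|^2\,\mathsf I(V_r;G_r\eta_r),\qquad \chi=2\kappa\bar b^2\delta^2/\sigma^2,$$
and suppose $\chi\le1/2$. Under (9), we may generate the response as
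$$y_i=\sqrt{2\kappa}\,\delta b(t_i)\eta^\top g_i+\epsilon_i'.$$
Here $\epsilon_i'$ is independent Gaussian noise given $t_i$, with variance
$$\sigma^2-\delta^2b(t_i)^2(2\kappa\|\eta\|^2-\eta^\top C^{-1}\eta)\ge\sigma^2/2.$$
A comparison of covariances shows that $(x_i,y_i)$ has the required law given $t_i$.

The law of the messages does not depend on $a$. Given the indices, $\mathbf y=(y_i)$ is independent of the $z_i$. Revealing the $z_i$ can only increase the divergence, so
$$\mathrm{KL}\le\mathsf I(V_1,\dots,V_S;\mathbf y)+n\chi^2/16 .$$
The last term bounds the divergence between the laws of $\mathbf y$ given the indices, whose variance ratios lie in $[1,1+\chi/2]$.

By the chain rule and independence across regions,
$$\mathsf I(V_1,\dots,V_S;\mathbf y)\le\sum_r\mathsf I\big(V_r;\mathbf y,(G_s,V_s)_{s\ne r}\big)=\sum_r\mathsf I(V_r;\mathbf y^{(r)}),$$
where $y_i^{(r)}=\sqrt{2\kappa}\,\delta b(t_i)\eta_r^\top g_{ir}+\epsilon_i'$. The squared correlation of $y_i^{(r)}$ with $\eta_r^\top g_{ir}$ is at most $2\chi\|\eta_r\|^2$. Data processing and (F4) give
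$$\mathrm{KL}\le2\chi\,\mathcal I(\eta)+n\chi^2/16.\tag{11}$$

*Step 3: choosing the alternatives.* Let $A^2=\sum_r\|W_r\|_*^2$ and $\alpha_r=\|W_r\|_*/A$. Let $o_{rj}$ be the $j$-th column of $\sum_le_{rl}f_{rl}^\top$, and let $\eta^{(j)}$ have blocks $\alpha_ro_{rj}$. Then
$$\|\eta^{(j)}\|\le1,\qquad\sum_jo_{rj}o_{rj}^\top\preceq I,\qquad\sum_jw_j^\top\eta^{(j)}=A.$$
Apply (F5) to $G_r$, with the subspaces $\mathbb R^n\otimes o_{rj}$ and weights $\|o_{rj}\|^2$. Together with (10), this gives $\sum_j\mathcal I(\eta^{(j)})\le nR$.

Put $\mathcal I_j=\mathcal I(\eta^{(j)})+nR/J$. Then $\sum_j\mathcal I_j\le2nR$, and $\mathcal I_j\ge\sqrt n$ by the assumption on $n$. For target $j$, use $\eta^{(j)}$ and choose $\delta$ so that $\chi=1/(8\mathcal I_j)$. This coefficient is allowed, and (11) is below $1/2$. By the Cauchy–Schwarz inequality,
$$\mathcal R_n\ge\inf_{\text{encoders}}\frac{\sigma^2}{256\kappa\bar b^2}\sum_j\frac{(w_j^\top\eta^{(j)})^2}{\mathcal I_j}\ge\frac{\sigma^2A^2}{512\kappa\bar b^2nR}.$$
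Averaging the two lower bounds completes the proof. ∎

### 6.3 Typical covariances

**Proof of Theorem 5:** The matrix $Z$ is a conditional expectation of a matrix from the Gaussian orthogonal ensemble, so $\mathrm E\lambda_{\max}(\pm Z)\le2\sqrt N$. Gaussian concentration gives $\|Z\|\le4\sqrt N$ with probability at least $1-2e^{-N}$. We work on this event, which implies (C2).

(i) Apply Lemma 2 with $\beta=e^{-12}$.

(ii) By (F1), $\|Z\|_F^2\ge N(N-p)/4$ except with probability $(e/4)^{N/2}$. We have $\mathrm E\|Z_{rs}\|^2\le5p$, and $(\sum_{r<s}\|Z_{rs}\|^2)^{1/2}$ is 1-Lipschitz. Hence $\sum_{r\ne s}\|Z_{rs}\|^2\le25N(S-1)$ except with probability $e^{-N}$. Since $\|C_{rs}\|\le4\tau$, the triangle inequality gives
$$\sqrt{N\zeta}\ge\|C-I\|_F-\Big(p\sum_{r\ne s}\|C_{rs}\|^4\Big)^{1/2}\ge\tau\sqrt{N-p}\,\Big(\frac12-20\tau\Big).$$
This implies $\zeta\ge\tau^2/24$.

(iii) The columns of $U$ are orthonormal, so $\|W\|\le\kappa$ and $\|W\|_F\ge\sqrt S/\kappa$. Set
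$$k=\lfloor\min(S,p)/(192\kappa^4)\rfloor,\qquad q=NS/(32\kappa^4).$$
If $k=0$, the claim follows from $\|W_r\|_*\ge\|W_r\|_F$.

Otherwise, let $P_r$ project onto the $k$ leading left singular vectors of $W_r$. Then $\|(I-P)W\|_F^2\le\sum_r\|W_r\|_*^2/k$. It suffices to find $\eta=\eta(\kappa,\tau)>0$ such that, with high probability,
$$\|(I-P)W\|_F>\eta\sqrt S\tag{12}$$
for all admissible $U$ and all block projectors $P$ with block ranks $k$.

Suppose (12) fails, where $\eta\le1/(6\kappa^2)$. We make three approximations by net points:

- replace $P$ by $P'$, within $\eta$ in operator norm;
- replace $P'W$ by a matrix $Y=P'Y$ with $\|Y\|\le\kappa$, within $\kappa\eta$ in operator norm;
- replace each column of $U$ within $\eta$, obtaining $U'$.

By (F2) and volume bounds, the number of possible pairs $(Y,U')$ is at most
$$(K_0/\eta)^{kN+kS^2+N}\le(K_0/\eta)^{q/2}.$$
Since $\|W-Y\|_F\le3\kappa\eta\sqrt S$ and $CW=U$,
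$$\|Y\|_F\ge\sqrt S/(2\kappa),\qquad\|CY-U'\|_F\le4\kappa^2\eta\sqrt S.\tag{13}$$

Fix a pair satisfying the first inequality. The covariance of the Gaussian vector $ZY\in\mathbb R^{NS}$ has norm at most $2\kappa^2$. Its trace is $(N-p)\|Y\|_F^2\ge NS/(8\kappa^2)$. So at least $q$ of its eigenvalues are at least $1/(16\kappa^2)$.

Project onto the corresponding eigenvectors and use (F1). The second inequality in (13) has probability at most $(K_1\eta)^q$, where $K_1=K_1(\kappa,\tau)$ and $K_1\eta\le1$. The union bound is $(K_0K_1^2\eta)^{q/2}$. This is at most $e^{-N}$ for a sufficiently small $\eta(\kappa,\tau)$, which proves (12). ∎

## References

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices*, 2011.

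M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

G. Bresler, D. Cartwright, and D. Tse. Feasibility of interference alignment for the MIMO interference channel. *IEEE Transactions on Information Theory*, 60, 2014.

P. Bühlmann, P. Rütimann, S. van de Geer, and C.-H. Zhang. Correlated variables in regression: clustering and sparse estimation. *Journal of Statistical Planning and Inference*, 143, 2013.

E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19, 2009.

M.-Y. Cheng, T. Honda, J. Li, and H. Peng. Nonparametric independence screening and structure identification for ultra-high dimensional longitudinal data. *The Annals of Statistics*, 42, 2014.

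J.-A. Chevalier, T.-B. Nguyen, B. Thirion, and J. Salmon. Spatially relaxed inference on high-dimensional linear models. *Statistics and Computing*, 32, 2022.

C. Davis. Generators of the ring of bounded operators. *Proceedings of the American Mathematical Society*, 6, 1955.

M. Gastpar, P. L. Dragotti, and M. Vetterli. The distributed Karhunen–Loève transform. *IEEE Transactions on Information Theory*, 52, 2006.

Z. Guo and C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications*, 150, 2022.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

F. Han, H. Qiu, H. Liu, and B. Caffo. On the impact of dimension reduction on graphical structures. arXiv:1404.7547, 2014.

M. B. Hastings. Random unitaries give quantum expanders. *Physical Review A*, 76, 2007.

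H. Hotelling. Relations between two sets of variates. *Biometrika*, 28, 1936.

J. R. Kettenring. Canonical analysis of several sets of variables. *Biometrika*, 58, 1971.

H. O. Lancaster. Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika*, 44, 1957.

M. F. Miranda, H. Zhu, and J. G. Ibrahim. TPRM: Tensor partition regression models with applications in imaging biomarker detection. *The Annals of Applied Statistics*, 12, 2018.

M. Reineke. Dimension expanders via quiver representations. *Journal of Combinatorial Algebra*, 8, 2024.

A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82, 1989.

S. J. Szarek. Metric entropy of homogeneous spaces. *Banach Center Publications*, 43, 1998.

*Varying Coefficient Tensor Regression* (VCTR). Manuscript; code at github.com/JasonHe95/VCTR.

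H. Wang, S. Sievert, S. Liu, Z. Charles, D. Papailiopoulos, and S. Wright. ATOMO: Communication-efficient learning via atomic sparsification. *NeurIPS*, 2018.

J. Zapata, S.-Y. Oh, and A. Petersen. Partial separability and functional graphical models for multivariate Gaussian processes. *Biometrika*, 109, 2022.

C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society Series B*, 76, 2014.

H. Zhou, L. Li, and H. Zhu. Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association*, 108, 2013.
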